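# GESD: Group Expected Squared Difference as a Multicalibration Loss with Worst-Case Optimal Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected Squared Difference (ESD) is a calibration loss that has no internal hyperparameter and can be estimated without bias on small minibatches. However, it only measures calibration on the population as a whole. For binary outcomes and any countable family of groups of VC dimension $d$, we introduce Group Expected Squared Difference (GESD), a hyperparameter-free loss with a bounded unbiased estimator on $d+3$ samples. We prove that (1) under every distribution, GESD vanishes at the Bayes predictor and is at least $(\varepsilon/2)^{2d+3}$ when the cutoff multicalibration error is $\varepsilon$; (2) for each $d\ge1$, some family admits no bounded loss on $d+2$ samples with any guarantee of this kind; and (3) for $d\ge2$, $n\ge d+3$ and $n\varepsilon^2/d$ below an absolute constant, the best worst-case guarantee of a bounded loss on $n$ samples is $(n\varepsilon^2/d)^{\Theta(d)}$. GESD need not be small on every multicalibrated predictor. Using a construction of Hanneke and Shaeiri, we show that a kernel loss that is small exactly when the error is small can require a batch size exponential in $d$.

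## 1 Introduction

A predictor can be calibrated overall and badly miscalibrated on a subpopulation. Multicalibration (Hébert-Johnson et al., 2018) excludes this by requiring calibration on every group in a family. When the family has VC dimension $d$, the usual way to detect an error of size $\varepsilon$ is to search for the worst group on about $d/\varepsilon^2$ samples.

Minibatch training calls for something different. The batch size is fixed in advance, and what gets optimized is the mean of the minibatch loss. This mean should be zero for correct predictions and should detect every error, however small. Yoon et al. (2023) obtained such a loss for ordinary calibration. Their ESD replaces the search over confidence thresholds by an average over thresholds drawn from the batch. A general family of groups has no order, and it is unclear what should replace these thresholds.

We show that one can use the labelings that the family *fails* to realize. Our contributions, for binary outcomes and countable families, are as follows:

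- We define GESD, whose unbiased estimator uses $d+3$ samples, and prove that it controls the multicalibration error under every distribution (Theorem 1). For the single group consisting of everyone, GESD is ESD.
- For every $d\ge1$, we give a family for which no bounded loss on $d+2$ samples has this property. On this family, no fixed batch size improves either exponent in our main inequality (Theorem 2).
- For $d\ge2$, we determine the worst-case strength of bounded losses, up to a constant factor in the exponent, at all batch sizes from $d+3$ to a small multiple of $d/\varepsilon^2$ (Theorem 3).
- We show that two-sided control by a kernel loss can require exponential batch size (Theorem 4). We also show that function-space updates derived from GESD reach multicalibration with $d+2$ fresh samples per step (Theorem 5).

## 2 Related Work

**Trainable calibration measures** include MMCE (Kumar et al., 2018), soft-binned ECE (Karandikar et al., 2021) and the unbiased kernel estimators of Widmann et al. (2019). ESD is a Cramér–von Mises functional of cumulative residuals, in the tradition of Stute (1997). The supremum of these residuals gives the KS error (Gupta et al., 2021) and, up to a factor of two, the cutoff calibration error (Rossellini et al., 2025). Work on the **sample complexity of multicalibration** (Collina et al., 2026; Noarov & Roth, 2026) lets the sample grow as $\varepsilon$ decreases.

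The closest existing route to a fixed batch size is **sample compression**. A scheme of size $k$ gives a loss on $k+3$ samples, by averaging over the groups reconstructed from $k$ random points. The general bound on $k$ was $2^{O(d)}$ (Moran & Yehudayoff, 2016) until Cai et al. (2026) proved $O(d^2\log^2d)$. Subsequent work reached $O(d^2)$, and a linear bound is open (see Hanneke & Shaeiri, 2026). We obtain batch size $d+3$ without constructing a compression scheme.

**Weak learning** from $O(d)$ samples was studied for noiseless labels by Goldman et al. (1995) and Helmbold & Warmuth (1995). Here the correlation with the family may be arbitrarily small, as in the refutation problem of Kothari & Livni (2018). Our proof uses the fact that a missing labeling yields a polynomial identity, which underlies the algebraic proofs of the Sauer–Shelah lemma (Frankl & Pach, 1983; Smolensky, 1997). Our lower bounds borrow multiscale thresholds from private learning (Bun et al., 2015) and finite-field examples from statistical queries (Feldman & Ghazi, 2017).

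## 3 Problem Setup

### 3.1 Multicalibration Error and Metric

An *instance* consists of a distribution of $(X,Y)\in\mathcal X\times\{0,1\}$ and a predictor $f:\mathcal X\to[0,1]$. Write
$$Z=f(X),\qquad R=Y-Z,\qquad r(X)=\mathbb E[R\mid X],\qquad B=\mathbb E[r(X)^2]\le1 .$$
Thus $B$ is the excess Brier score. The instance is *Bayes* if $B=0$. We write $I(\cdot)$ for an indicator.

Let $\mathcal H$ be a nonempty family of measurable groups $h:\mathcal X\to\{0,1\}$. Unless stated otherwise, it has VC dimension at most $d$. We take it countable to avoid questions of measurability. The *cutoff multicalibration error* is
$$\mathrm{MC}=\sup_{h\in\mathcal H,\ \alpha\in[0,1]}\big|\mathbb E[R\,h(X)\,I(Z\le\alpha)]\big|.$$
It also controls the binned error: after rounding $Z$ to $m$ equal bins, the expected calibration error on each group, weighted by the group's mass, is at most $2m\,\mathrm{MC}+1/m$.

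### 3.2 Multicalibration During Training

A *loss of batch size $n$* is a measurable function $\ell$ of $n$ triples $(X_i,Z_i,Y_i)$ with $|\ell|\le1$. Let $F_\ell$ be its mean on i.i.d. samples.

The loss is *valid* if $F_\ell\ge0$ on every instance and $F_\ell=0$ on every Bayes instance. Adding a valid loss to a proper score, with any nonnegative weight, keeps the Bayes predictor optimal. A valid loss *certifies* $\mathcal H$ if
$$\inf\{F_\ell:\mathrm{MC}\ge\varepsilon\}>0\qquad\text{for every }\varepsilon>0,$$
where the infimum is over instances. The batch size may not depend on $\varepsilon$.

## 4 GESD: Group Expected Squared Difference

Put $k=d+1$. No $k$ points are shattered. For $x\in\mathcal X^k$, we can therefore define $\sigma(x)\in\{0,1\}^k$ as the lexicographically first vector that differs from $(h(x_1),\dots,h(x_k))$ for every $h\in\mathcal H$.

Given *anchors* $S=(s_1,\dots,s_d)$ and a position $j\in\{1,\dots,k\}$, assign each point $x$ to the *bin*
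$$\phi_{S,j}(x)=\text{the first $j$ coordinates of }\ \sigma(s_1,\dots,s_{j-1},x,s_j,\dots,s_d).$$
Let the anchors be independent copies of $X$. For bounded measurable $\rho:\mathcal X\to\mathbb R$, set
$$Q(\rho)=\frac1k\sum_{j=1}^k\mathbb E_S\sum_{\tau\in\{0,1\}^j}\Big(\mathbb E_X\big[\rho(X)\,I(\phi_{S,j}(X)=\tau)\big]\Big)^2 .$$
With $Z'$ an independent copy of $Z$, we define
$$\mathrm{GESD}=\mathbb E_{Z'}\,Q\big(r\cdot I(f\le Z')\big).$$
When $\mathcal H=\{1\}$ and $d=0$, there is a single bin and this is ESD.

**Theorem 1.** *For every countable family of VC dimension at most $d$ and every instance, $0\le\mathrm{GESD}\le B$, and*
$$\mathrm{MC}^{2d+4}\le(d+1)^2(d+2)^2\,B^{d+1}\,\mathrm{GESD},\tag{1}$$
$$(\mathrm{MC}/2)^{2d+3}\le\mathrm{GESD}.\tag{2}$$

*Proof.* The bins for a fixed $(S,j)$ are disjoint, so Cauchy–Schwarz gives $Q(\rho)\le\mathbb E\rho^2$. Hence $\mathrm{GESD}\le B$.

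Fix $h\in\mathcal H$ and let $D(\alpha)=\mathbb E[r(X)h(X)I(Z\le\alpha)]$. Apply Lemma 1.1 below to $\rho=r\,I(f\le\alpha)$ and average over $\alpha=Z'$. This gives
$$\mathbb E|D(Z')|^{2d+2}\le k^2B^d\,\mathrm{GESD}.$$
Now apply Lemma 1.2 to $\rho=rh$. With $p=d+2$, Cauchy–Schwarz gives
$$\sup_\alpha|D(\alpha)|^{d+2}\le(d+2)\,B^{1/2}\big(\mathbb E|D(Z')|^{2d+2}\big)^{1/2},$$
which proves (1). With $p=2d+3$, the bounds $|r|\le1$ and $B\le1$ give
$$\sup_\alpha|D(\alpha)|^{2d+3}\le(2d+3)(d+1)^2\,\mathrm{GESD}.$$
Since $(2d+3)(d+1)^2\le2^{2d+3}$, this proves (2). ∎

The next lemma is the main step. The $k$-th power of a correlation is an expectation over $k$ samples. On these samples, the missing labeling lets us eliminate the unknown group from one argument in each term.

**Lemma 1.1.** *For every bounded measurable $\rho$ and every $h\in\mathcal H$,*
$$\big|\mathbb E[\rho(X)h(X)]\big|^{d+1}\le(d+1)\,\big(\mathbb E\rho^2\big)^{d/2}\,Q(\rho)^{1/2}.$$

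*Proof.* Fix $x\in\mathcal X^k$ and write $h_i=h(x_i)$ and $\sigma=\sigma(x)$. For $1\le j\le k+1$, let
$$A_j=\prod_{i<j}\big[(2h_i-1)\,I(h_i=\sigma_i)\big]\prod_{i\ge j}h_i .$$
Then $A_1=\prod_ih_i$. Also $A_{k+1}=0$, because $h$ does not realize $\sigma$. Checking the four cases shows that
$$h_j-(2h_j-1)\,I(h_j=\sigma_j)=I(\sigma_j=0).$$
Summing the differences $A_j-A_{j+1}$ therefore gives
$$\prod_{i=1}^kh_i=\sum_{j=1}^ku_j\,I\big((\sigma_1,\dots,\sigma_j)=\tau_j\big),\tag{3}$$
where
$$u_j=\prod_{i<j}(2h_i-1)\prod_{i>j}h_i,\qquad\tau_j=(h_1,\dots,h_{j-1},0).$$
Neither $u_j$ nor $\tau_j$ depends on $x_j$, and $|u_j|\le1$.

Multiply (3) by $\prod_i\rho(x_i)$ and take the expectation over $k$ independent copies of $X$. In the $j$-th term, call the $j$-th copy $X$ and the remaining copies $S$. We obtain
$$\big(\mathbb E[\rho h]\big)^k=\sum_{j=1}^k\mathbb E_S\Big[u_j(S)\prod_{i=1}^d\rho(s_i)\cdot\mathbb E_X\big[\rho(X)\,I(\phi_{S,j}(X)=\tau_j(S))\big]\Big].$$
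Let $Q_j$ be the $j$-th summand in the definition of $Q$, so that $Q=k^{-1}\sum_jQ_j$. The square of the inner expectation is one of the terms of the sum over $\tau$ in $Q_j$. By Cauchy–Schwarz in $S$, the $j$-th term above is thus at most $(\mathbb E\rho^2)^{d/2}Q_j^{1/2}$ in absolute value. Finally, $\sum_jQ_j^{1/2}\le kQ^{1/2}$. ∎

**Lemma 1.2.** *Let $D(\alpha)=\mathbb E[\rho(X)I(Z\le\alpha)]$ with $\rho$ bounded, and let $p>1$. Then*
$$\sup_\alpha|D(\alpha)|^p\le p\,\mathbb E\big[|D(Z)|^{p-1}|\rho(X)|\big].$$

*Proof.* Take a partition $-1=\alpha_0<\dots<\alpha_m=\alpha$, so that $D(\alpha_0)=0$. By convexity,
$$|D(\alpha_i)|^p-|D(\alpha_{i-1})|^p\le p\,|D(\alpha_i)|^{p-1}\,\mathbb E\big[|\rho(X)|\,I(\alpha_{i-1}<Z\le\alpha_i)\big].$$
Summing gives $|D(\alpha)|^p\le p\,\mathbb E[|D(Z^+)|^{p-1}|\rho(X)|\,I(Z\le\alpha)]$, where $Z^+$ is the first partition point at or above $Z$. Let the mesh tend to zero. Since $D$ is right-continuous, bounded convergence finishes the proof. ∎

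### 4.1 An Estimator for GESD

Split $d+3$ samples into the anchors $S$ and three samples indexed by $a,b,c$. Define
$$\ell_{\mathrm{GESD}}=R_aR_b\;I(Z_a\le Z_c)\,I(Z_b\le Z_c)\;\frac1k\sum_{j=1}^kI\big(\phi_{S,j}(X_a)=\phi_{S,j}(X_b)\big).\tag{4}$$
Then $|\ell_{\mathrm{GESD}}|\le1$. Given $S$ and $Z_c$, samples $a$ and $b$ are i.i.d., so the mean of (4) is GESD. By Theorem 1, **this loss certifies $\mathcal H$ with batch size $d+3$**. On a larger sample, averaging (4) over ordered tuples of distinct indices gives an unbiased and consistent U-statistic.

The loss accesses $\mathcal H$ only by asking whether a labeling of $d+1$ points is realizable. Each evaluation of $\sigma$ takes at most $2^{d+1}$ such questions.

Lemma 1.1 also covers bounded vector residuals, as in multiclass prediction. One applies it to $\langle v,r\rangle$ for unit vectors $v$ and replaces $R_aR_b$ by an inner product.

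## 5 Lower Bound Setting

### 5.1 Groups

Fix $d\ge1$. For each prime $q>d+2$, let $\mathcal X_q$ consist of the pairs $(u,w)$, where $u\in\mathbb F_q$ and $w$ is a word over $\mathbb F_q$ of length $t\in\{1,\dots,q\}$. Each list $g=(g_1,\dots,g_q)$ of polynomials over $\mathbb F_q$ of degree less than $d$ defines a group
$$h_g(u,w)=I\big(w=(g_1(u),\dots,g_t(u))\big).$$
The domain is the disjoint union of the sets $\mathcal X_q$ and one more point $x_*$. Each $h_g$ is zero outside its own $\mathcal X_q$. Let $\mathcal H_d$ be the family of all these groups.

This family has VC dimension at most $d$. Indeed, suppose that $d+1$ points are shattered. Then they all lie in one group $h_g$. If two of them have the same $u$, one word is a prefix of the other, and every group containing the longer contains the shorter. Otherwise, take a point whose word has the smallest length $t$. The other $d$ points determine $g_1,\dots,g_t$ by interpolation, so every group containing them contains this point too. Both cases contradict shattering.

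### 5.2 Distributions and Predictors

Fix $q$ and $a,p\in(0,1]$. Draw $g$, bits $\theta_1,\dots,\theta_q$ and a sign $\xi$, all uniformly and independently. On words of length $t$ in $\mathcal X_q$, the predictor takes the value
$$z_t=\tfrac14+2^{-q-2}\Big(2^t+\sum_{i>t}\theta_i2^i\Big)\in[\tfrac14,\tfrac34].$$
Elsewhere it equals $1/2$. For $\alpha_*=\frac14+2^{-q-2}\sum_i\theta_i2^i$, we have $I(z_t\le\alpha_*)=\theta_t$.

With probability $1-p$, a sample has $X=x_*$ and a fair label. Otherwise we call it *active*. For an active sample, draw $u$, $t$ and a bit $\beta$ uniformly. The first $t-1$ letters of $w$ are $g_1(u),\dots,g_{t-1}(u)$. The last letter is $g_t(u)$ if $\beta=1$, and is a fresh uniform element of $\mathbb F_q$ if $\beta=0$. Put
$$y=\xi\,(2\beta-1)(2\theta_t-1),\qquad Y\sim\mathrm{Bernoulli}(Z+ay/4).$$
This defines a random *biased* instance. Its *Bayes twin* has the same $X$ and $f$, with $Y\sim\mathrm{Bernoulli}(Z)$.

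## 6 Lower Bound Result

**Theorem 2.** *Let $d\ge1$, and measure MC with respect to $\mathcal H_d$. Let $\ell$ be any loss of batch size $n$ whose mean is zero on Bayes instances.*

*(a) If $n\le d+2$, then $\inf\{F_\ell:\mathrm{MC}\ge1/48\}\le0$. In particular, $\ell$ does not certify $\mathcal H_d$.*

*(b) For every $n$ and all $a,p\in(0,1]$, some instance has*
$$\mathrm{MC}\ge ap/48,\qquad B\le a^2p,\qquad F_\ell\le4^na^2p^{d+3}.$$

*Proof.* Every biased instance has $B\le a^2p$. For an active sample, $\mathbb E[(2\beta-1)h_g(X)\mid t]=(1-1/q)/2$. Hence
$$\mathbb E\big[R\,h_g(X)\,(2I(Z\le\alpha_*)-1)\big]=\xi\,\frac{ap}8\Big(1-\frac1q\Big).$$
The left side is at most $3\,\mathrm{MC}$ in absolute value, so $\mathrm{MC}\ge ap/48$.

We compare the mean of $\ell$ under the biased instance and its twin, both averaged over $(g,\theta,\xi)$. The latter mean is zero. Condition on which samples are active. If at most $d+2$ are active, Lemma 2.1 below shows that the conditional means differ by at most $2(d+2)^2/q$.

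At least $d+3$ samples are active with probability at most $\binom n{d+3}p^{d+3}$. Given all the variables other than $\xi$ and the labels, the likelihood ratio of the labels has the form $\prod_i(1+\xi c_i)$ with $|c_i|\le a$. Averaging over $\xi$ removes the terms of odd degree, leaving a ratio within $2^na^2$ of $1$. Therefore the average of $F_\ell$ over the biased instances is at most
$$\frac{2(d+2)^2}q+2^n\binom n{d+3}a^2p^{d+3}.$$
Taking $q$ large proves (b), since $\binom n{d+3}<2^n$. If $n\le d+2$, the second term vanishes. Taking $a=p=1$ and $q\to\infty$ proves (a). ∎

**Lemma 2.1.** *Averaged over $(g,\theta,\xi)$, the laws of at most $d+2$ active samples under the biased instance and its twin are within total variation $(d+2)^2/q$.*

*Proof.* It suffices to treat exactly $d+2$ samples. Except with probability $(d+2)^2/q$, the $u_i$ are distinct and the $t_i$ are distinct. Condition on such values, ordered so that $t_1>\dots>t_{d+2}$.

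Letters in different positions of the words are generated independently. The bit $\beta_i$ affects only position $t_i$, where only samples $1,\dots,i$ have a letter. A uniform polynomial of degree less than $d$ takes independent uniform values at any $d$ distinct points. So for $i\le d$, these $i$ letters are independent and uniform for either value of $\beta_i$. It follows that $(\beta_1,\dots,\beta_d)$ is independent of all the words together with $\beta_{d+1},\beta_{d+2}$.

The bit $\theta_{t_{d+2}}$ enters none of the predictions $Z_i$, and enters only the last of the signs $y_i$. Condition on the words, on $\beta_{d+1},\beta_{d+2}$, and on the other bits of $\theta$. This fixes every $(X_i,Z_i)$. The tuple
$$(\beta_1,\dots,\beta_d,\ \xi,\ \theta_{t_{d+2}})$$
remains uniform, and it determines $(y_1,\dots,y_{d+2})$ bijectively. Thus the $y_i$ are independent fair signs. The labels are then independent $\mathrm{Bernoulli}(Z_i)$ variables, as they are under the twin. ∎

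Theorems 1 and 2 show that **the optimal worst-case batch size is exactly $d+3$** for $d\ge1$.

On the instances in (b), the ratio $\mathrm{MC}^{2d+4}/B^{d+1}$ is at least a constant times $a^2p^{d+3}$. Letting $p\to0$ shows that neither exponent in (1) can be improved with the other held fixed, for any loss of any fixed batch size.

Finite VC dimension is also necessary. Let $X$ be uniform on $N$ shattered points, let $f=1/2$, and let $Y$ be a uniformly random function of $X$. Then $\mathrm{MC}\ge1/4$, while $n$ samples have the law of a Bayes instance unless two points coincide. Letting $N\to\infty$, we conclude that a countable family has a certifying loss if and only if its VC dimension is finite.

## 7 Ablation Study

### 7.1 Larger Batch Sizes

The guarantee (2) is exponentially small in $d$. We show that this is unavoidable in the worst case until the batch size reaches the order $d/\varepsilon^2$, and we identify the rate below that size. The proof is in Appendix A.

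**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge2$ and $n\ge d+3$. Write $\delta=n\varepsilon^2/d$ for $\varepsilon>0$.*

*(a) Every countable family of VC dimension at most $d$ has a valid loss of batch size $n$, not depending on $\varepsilon$, such that $F_\ell\ge\delta^{Cd}$ whenever $\mathrm{MC}\ge\varepsilon$ and $\delta\le c$.*

*(b) If $\delta\le c$, there is a finite family of VC dimension at most $d$ on which every valid loss of batch size $n$ has an instance with $\mathrm{MC}\ge\varepsilon$ and $F_\ell\le\delta^{d/16}$.*

### 7.2 Two-Sided Control

The bins of GESD need not belong to $\mathcal H$, so GESD can detect errors that MC ignores. Call a loss *two-sided* if, along every sequence of instances, $F_\ell\to0$ if and only if $\mathrm{MC}\to0$.

Write $W=(X,Z)$. A *kernel loss* has the form $R_aR_b\,\kappa_S(W_a,W_b)$, where $S$ lists $W$ for the other $n-2$ samples, and each $\kappa_S$ is positive semidefinite with $\kappa_S(w,w)\le1$. The estimator (4) has this form. The following theorem is proved in Appendix B.

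**Theorem 4.** *There is $c>0$ such that, for every sufficiently large $d$, some countable family of VC dimension at most $d$ has no two-sided kernel loss of batch size at most $2^{cd}$.*

### 7.3 Can We Train Through the Indicators?

Although GESD asks for more than small MC, any predictor can be post-processed to make it small. Differentiate (4) in $Z_b$ with the indicators held fixed. The negative derivative, evaluated at a point $x$, is
$$U(x)=R_a\,I(Z_a\le Z_c)\,I(f(x)\le Z_c)\,\frac1k\sum_{j=1}^kI\big(\phi_{S,j}(x)=\phi_{S,j}(X_a)\big).$$
It uses $d+2$ samples, only one of which needs a label. The next proof is the standard potential argument of Hébert-Johnson et al. (2018), combined with Theorem 1.

**Theorem 5.** *Let $\mathcal H$ be as in Theorem 1 and let $\eta=T^{-2/3}$. Start from any $f_1$. Let $f_{t+1}$ be $f_t+\eta U_t$ clipped to $[0,1]$, where $U_t$ is computed from $f_t$ on fresh samples. For $t$ uniform on $\{1,\dots,T\}$,*
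$$\mathbb E\,\mathrm{GESD}(f_t)\le T^{-1/3},\qquad\mathbb E\,\mathrm{MC}(f_t)\le2T^{-1/(6d+9)},$$
*and the expected Brier score of $f_t$ exceeds that of $f_1$ by at most $T^{-1/3}$.*

*Proof.* Let $b_t=\mathbb E(Y-f_t(X))^2$. By (4), we have $\mathbb E[U_t(X)(Y-f_t(X))\mid f_t]=\mathrm{GESD}(f_t)$. Clipping cannot increase the squared error, and $|U_t|\le1$. Hence
$$b_{t+1}\le b_t-2\eta\,\mathbb E\,\mathrm{GESD}(f_t)+\eta^2 .$$
Summing bounds the average GESD by $1/(2\eta T)+\eta/2\le T^{-1/3}$, and bounds each $b_t-b_1$ by $T\eta^2=T^{-1/3}$. Inequality (2) and Jensen's inequality give the bound on MC. ∎

The number of samples per step is optimal for memoryless rules. Suppose a rule sees $d+1$ samples and changes the prediction at $x$ by $U(x,f(x))$. Its expected Brier improvement is at most $2\,\mathbb E[UR]$, and $UR$ is a loss of batch size $d+2$ with mean zero on Bayes instances. By Theorem 2(a), it guarantees no uniform improvement on $\mathcal H_d$, even when $\mathrm{MC}\ge1/48$.

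## 8 Conclusions

Every countable family of VC dimension $d$ has a hyperparameter-free certifying loss on $d+3$ samples, and this batch size is optimal in the worst case for $d\ge1$. The source of the result is the identity (3), which turns a missing labeling into a bound on the correlation with every group at once.

Our results are statistical. Evaluating GESD can take time exponential in $d$, and Theorem 5 concerns updates in function space rather than network weights. Two questions remain open. The best exponent in a bound involving MC alone lies between $d+3$ and $2d+3$. We also do not know whether Theorem 4 extends beyond kernel losses.

## Appendix A: Proof of the Batch Size Trade-Off

Here $\lesssim$ hides absolute constants, $C$ may change from line to line, and $c$ is taken sufficiently small. We use two standard results.

**Nets** (Haussler, 1995). Let a class of binary functions have VC dimension at most $v\ge1$, and let $0<p\le1$. Under any probability measure, the class contains a $p$-net for the $L_1$ distance of size at most $(C/p)^v$.

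**Local maximal inequality** (Chernozhukov et al., 2014, Corollary 5.1). Let $\Phi$ be a countable class of functions bounded by $1$. Suppose its $L_2$ covering numbers at each radius $t\le1$ are at most $(C/t)^{Cv}$ under every probability measure, and that $\mathbb E\varphi^2\le s^2\le1$ on $\Phi$. For the empirical mean $\mathbb E_m$ of $m$ i.i.d. samples,
$$\mathbb E\sup_{\varphi\in\Phi}|\mathbb E_m\varphi-\mathbb E\varphi|\lesssim s\sqrt{\frac{v\log(e/s)}m}+\frac{v\log(e/s)}m.\tag{5}$$

### Proof of Theorem 3(a)

Let $\mathcal G$ be the class of tests $h(x)I(z\le\alpha)$ with $h\in\mathcal H$ and rational $\alpha\in[0,1]$. By right-continuity, $\mathrm{MC}=\sup_{g\in\mathcal G}|\mathbb E[Rg(W)]|$. By the Sauer–Shelah lemma, $\mathcal G$ has VC dimension at most some $v\lesssim d$. By Haussler's bound, (5) applies to the functions $|g-g'|$, and to the functions $g-g'$ multiplied by a residual.

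**The loss.** Take three disjoint blocks of size $m=\lfloor n/3\rfloor\ge n/5$, and call the first $S$. Make three auxiliary choices:

- a radius $p=2^{-i}$, with probability $2^{-i}$ for $i\ge1$;
- a uniform sign $\varsigma$;
- a uniform member $g$ of a smallest $p$-net of $\mathcal G$ in $L_1(S)$, with ties between nets broken by a fixed enumeration.

Let $\mathcal G_g$ consist of the tests within $L_1(S)$ distance $p$ of $g$. Let $\psi$ clip its argument to $[-\Lambda,\Lambda]$, where $\Lambda=\sqrt d/p$. On each of the other two blocks, compute
$$T=\sup_{g'\in\mathcal G_g}\frac{\varsigma}{\sqrt m}\sum_{i=1}^mR_i\,g'(W_i),\qquad V=\frac{\psi(T)-\tilde{\mathbb E}\,\psi(\tilde T)}{2\Lambda}.$$
Here $\tilde T$ is $T$ with each label redrawn as $\mathrm{Bernoulli}(Z_i)$, and $\tilde{\mathbb E}$ averages over this redraw only.

Let $\ell'$ be the product of the two values of $V$, averaged over the auxiliary choices. Then $|\ell'|\le1$ and
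$$F_{\ell'}=\mathbb E\Delta^2,\qquad\Delta=\mathbb E[V\mid S,p,\varsigma,g].$$
On a Bayes instance $\Delta=0$, so $\ell'$ is valid. We take $\ell=(\ell'+\ell_{\mathrm{GESD}})/2$.

**The guarantee.** If $\varepsilon>\delta^3$, inequality (2) already gives $F_\ell\ge\delta^{Cd}$. So assume $\varepsilon\le\delta^3$. Then $v/m\lesssim\varepsilon^2/\delta\le\delta^5$. Put $\gamma=\varepsilon\sqrt m$, so that $\delta d/5\le\gamma^2\le\delta d$.

Consider the radius $p\in(\delta^2/2,\delta^2]$. By (5) with $s=1$ and Markov's inequality, with probability at least $1/2$ all $L_1(S)$ distances in $\mathcal G$ are within $p$ of their population values. Fix such an $S$. Choose $g_*$ and $\varsigma$ with $\varsigma\,\mathbb E[Rg_*]\ge\varepsilon/2$, and choose a net point $g$ with $g_*\in\mathcal G_g$.

The term for $g_*$ in $T$ has mean at least $\gamma/2$ and variance at most $1$. Let $\zeta$ be this term minus its mean. Using $\Lambda\ge\gamma$ and $(x-b)_+\le x^2/(4b)$ for $b>0$, we get
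$$\mathbb E\psi(T)\ge\mathbb E\psi(\gamma/2+\zeta)\ge\frac\gamma2-\mathbb E(\zeta-\Lambda/2)_+\ge\frac\gamma2-\frac1{2\Lambda}.$$

Let $\tilde A$ be the term for $g$ in $\tilde T$. It is centered with variance at most $1$, so $\mathbb E\psi(\tilde A)\le1/(4\Lambda)$. Every test in $\mathcal G_g$ is within population distance $2p$ of $g$, and the redrawn residuals have conditional mean zero. Applying (5) with $s^2=2p$ gives
$$0\le\mathbb E(\tilde T-\tilde A)\lesssim\sqrt d\,\delta\sqrt{\log(1/\delta)} .$$
For small $c$, both this expectation and $1/\Lambda$ are at most $\gamma/8$. Since $\tilde T\ge\tilde A$ and $\psi$ is 1-Lipschitz, we obtain $2\Lambda\Delta\ge\gamma/4$. Hence $\Delta\ge\delta^3$.

The required $S$, $p$, $\varsigma$ and $g$ occur with probability at least $(p/4)(p/C)^v$. Thus $F_{\ell'}\ge(p/4)(p/C)^v\delta^6$, and $F_\ell\ge\delta^{Cd}$. ∎

### Proof of Theorem 3(b)

By Bertrand's postulate, choose a prime $q\in[\delta^{-1/2}/4,\ \delta^{-1/2}/2]$. Let $\mathcal H$ be the affine hyperplanes of $\mathbb F_q^d$. Among any $d+1$ points of a hyperplane, one lies in the affine span of the others. So the VC dimension is at most $d$.

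Let $X$ be uniform and $f=1/2$. For a uniformly random nonzero $w\in\mathbb F_q^d$, take the residual function
$$r_w(x)=q\varepsilon\,\big(I(\langle w,x\rangle=0)-I(\langle w,x\rangle=1)\big).$$
Since $\varepsilon\le\sqrt\delta$, we have $|r_w|\le1/2$, so this defines an instance. It has $\mathrm{MC}\ge\varepsilon$.

If $w$ and $w'$ are linearly independent, then $\mathbb E_X[r_wr_{w'}]=0$. Two independent draws are linearly dependent with probability at most $q^{1-d}$, and in that case $4|\mathbb E_X[r_wr_{w'}]|\le8q\varepsilon^2$. The $\chi^2$ divergence of the mixture of $n$-sample laws from the law with fair labels is therefore
$$\chi^2=\mathbb E_{w,w'}\big(1+4\mathbb E_X[r_wr_{w'}]\big)^n-1\le q^{1-d}e^{8q\delta d}\le(4e^2\sqrt\delta)^{d/2}\le\delta^{d/8},$$
where we used $d\ge2$ and small $c$. Fair labels give a Bayes instance, and $|\ell|\le1$. By Cauchy–Schwarz, $\mathbb E_wF_\ell\le\delta^{d/16}$. ∎

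## Appendix B: Proof That Two-Sided Kernel Losses Need Exponential Batches

We use the construction of Hanneke & Shaeiri (2026, Section 2; the two properties below are their Lemmas 4 and 5). For all $k,q\ge2$, it gives a class $\mathcal H_{k,q}$ on a finite domain, with VC dimension $O(\log k)$ uniformly in $q$. It also gives a random target $h_*\in\mathcal H_{k,q}$ and a random list of points $t_1,\dots,t_L$, with $L$ depending only on $k$, such that:

1. $\sum_{i=1}^Lh(t_i)=I(h\ne h_*)$ for every $h\in\mathcal H_{k,q}$.
2. Any rule that sees fewer than $k$ entries of the list, in fixed positions, guesses $h_*$ with probability at most $2^{k-1}/q$.

*Proof of Theorem 4.* Take $k=\lfloor2^{cd}\rfloor$. Add to each domain a point $t_0$ that belongs to all of its groups. Let $\mathcal H$ be the disjoint union over $q$, with groups extended by zero. This raises the VC dimension by at most one, so it is at most $d$ for small $c$ and large $d$. Suppose that a kernel loss of batch size $n\le k$ is two-sided. Throughout, $f=1/2$, so we identify $W$ with $X$.

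For a finitely supported signed measure $\nu$ of total variation norm at most $1/2$, put
$$\|\nu\|_S^2=\iint\kappa_S\,d\nu\,d\nu .$$
We claim that $\|\nu\|_S\to0$, uniformly in $S$, as $\sup_h|\nu(h)|\to0$. Choose a distribution of $X$ that dominates $|\nu|$ and gives mass at least $1/(2n)$ to each point of $S$. Choose the labels so that $\mathbb E[R\,I(X\in\cdot)]=\nu/2$. This instance has $\mathrm{MC}=\sup_h|\nu(h)|/2$. All anchor tuples contribute nonnegatively to the loss, so $F_\ell\ge(2n)^{-n}\|\nu\|_S^2/4$. Two-sidedness now gives the claim.

Next, given the random list, generate each sample by drawing $i$ uniformly from $\{0,\dots,L\}$ and setting $X=t_i$ and $Y=I(i\ge1)$. The residual measure is
$$\mu=\frac1{2L+2}\Big(\sum_{i=1}^L\delta_{t_i}-\delta_{t_0}\Big).$$
By property 1, $\mu(h)=-I(h=h_*)/(2L+2)$. So $\mathrm{MC}=1/(2L+2)$ for every $q$ and every list.

Condition on the indices and values of the $n-1$ samples other than $a$, and let $\nu$ be the conditional mean of $\mu$. Averaging over the list,
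$$\mathbb EF_\ell=\mathbb E\Big[R_b\int\kappa_S(x,X_b)\,d\nu(x)\Big]\le\mathbb E\|\nu\|_S .$$
By property 2, applied to the most likely target, $\mathbb E\sup_h|\nu(h)|\le2^{k-1}/q$. The claim and the bound $\|\nu\|_S\le1/2$ give $\mathbb EF_\ell\to0$ as $q\to\infty$. Since $F_\ell\ge0$, there are instances with $F_\ell\to0$ and constant positive MC. This contradicts two-sidedness. ∎
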